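# A sharp dimension-free bound on the spread of weak barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak barycenter, in the sense of Cazelles, Tobar and Fontbona, is the law of a latent variable shared by several probability distributions. A Dirac mass always qualifies, and they asked when more informative solutions exist. We prove that any $n\ge 2$ isotropic log-concave distributions on $\mathbb R^d$ have a weak barycenter whose covariance matrix is at least $c/\min(\log n,d)$ times the identity. This order is optimal for all $n$ and $d$. The same result holds under a bound on the Fisher information or on the Poincaré constant, and for several classes of discrete inputs. At the scale $1/\log n$, the latent variable can be taken almost Gaussian in every direction. For infinite populations, we characterise the existence of a non-Dirac weak barycenter, and for linear deformations of a template we bound its covariance in terms of metric entropy. The proofs rest on an explicit coupling of martingales.

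## 1 Introduction

Averaging probability distributions is one of the main uses of optimal transport in statistics and machine learning, and the standard tool is the Wasserstein barycenter [1]. Cazelles, Tobar and Fontbona [4] replaced the Wasserstein distance by the barycentric weak transport cost of [10]. The resulting *weak barycenters* of $\nu_1,\dots,\nu_n$ are, up to translation, the laws of the random vectors $X$ for which every input can be realised as
$$Y_i=\mathbb EY_i+X+\bar Y_i,\qquad Y_i\sim\nu_i,\qquad \mathbb E[\bar Y_i\mid X]=0. \tag{1}$$
The choice $X=0$ always works. The first open problem of [4] asks for general conditions, on a family or a population of inputs, under which other solutions exist.

The goal of this work is to determine how large $X$ can be. Suppose that the inputs are log-concave with identity covariance. We show that there is a solution of (1) with
$$\operatorname{Cov}(X)\succeq\frac{c}{\min(\log n,\,d)}\,I, \tag{2}$$
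where $c>0$ is universal, and that no better order is possible. In particular, two such distributions always share a fixed fraction of their variance in every direction, whatever the dimension. Log-concavity is only one of several sufficient conditions.

To see the difficulty, take the uniform laws on $n$ rotated cubes. The vector $X$ must lie in all of them. A Gaussian vector of covariance $cI/\log(nd)$ does so with high probability. At the scale (2), with $n$ fixed, this probability is exponentially small in $d$. Moreover, (1) requires much more than an inclusion of supports.

Our second contribution is the construction behind (2). We represent a minorant of each input by a martingale with conditionally Gaussian steps. Averaging $O(k)$ independent copies makes the inverse covariance of a step at most $O(k)I$, up to an excess whose mean is an exponentially small matrix. A filtering procedure then extracts one martingale from all the inputs, and only their excesses add up.

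**Organisation of the paper.** Sec. 2 gives the background and reviews earlier work. Sec. 3 states the main results, for finite families and for populations. Sec. 4 presents the construction, Sec. 5 gives the examples that show optimality, and Sec. 6 lists open questions. All proofs are in the Appendix.

## 2 Background: weak barycenters and common convex minorants

For $\nu\in\mathcal P_2(\mathbb R^d)$, let $m_\nu$ be its mean, $\Sigma_\nu$ its covariance matrix and $\hat\nu$ its centered version. We call $\nu$ isotropic if $m_\nu=0$ and $\Sigma_\nu=I$. If $\nu$ has a density $p$ with $\sqrt p\in H^1$, its Fisher information matrix is $\mathcal I(\nu)=4\int\nabla\sqrt p\,(\nabla\sqrt p)^\top$. We write $\gamma=\mathcal N(0,I)$ and $\preceq$ for the Loewner order. The letters $c,C$ denote positive universal constants.

**Optimal weak transport.** For laws with a first moment, $\eta\le_c\nu$ means that $\int\varphi\,d\eta\le\int\varphi\,d\nu$ for all convex $\varphi$. Lipschitz $\varphi$ suffice, so the order is closed under $W_1$ convergence. We use the same notation for random vectors. By Strassen's theorem [17], $\eta\le_c\nu$ holds if and only if there are $X\sim\eta$ and $Y\sim\nu$ with $\mathbb E[Y|X]=X$.

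The weak transport cost is $V(\mu|\nu)=\min_{\eta\le_c\nu}W_2^2(\mu,\eta)$. The minimiser is $S_\mu^\nu\#\mu$, where the optimal barycentric projection $S_\mu^\nu$ is the $1$-Lipschitz gradient of a convex function [9], [3, Theorem 1.4].

**Weak barycenters.** A weak barycenter of a population $\mathbb Q\in\mathcal P_2(\mathcal P_2(\mathbb R^d))$ is a minimiser of $\mu\mapsto\int V(\mu|\nu)\,d\mathbb Q(\nu)$. A finite family corresponds to $\mathbb Q=\sum_i\lambda_i\delta_{\nu_i}$ with all $\lambda_i>0$. We have $V(\mu|\nu)=V(\hat\mu|\hat\nu)+|m_\mu-m_\nu|^2$. Hence, as in [4, Proposition 2], $\mu$ is a weak barycenter if and only if
$$m_\mu=\int m_\nu\,d\mathbb Q(\nu)\qquad\text{and}\qquad \hat\mu\le_c\hat\nu\quad\text{for }\mathbb Q\text{-a.e. }\nu. \tag{3}$$
It is therefore enough to construct common minorants of the centered inputs. Multi-marginal and dual formulations of the problem are given in [11].

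**Common convex minorants.** The closest earlier work is by Courtade [5]. He proves entropic and Wasserstein forms of the Gaussian correlation inequality of Royen [16] and Nakamura–Tsuji [14], stated in terms of a common convex minorant. Relative entropy and $W_2$ are scalar quantities, and a bound of order $\varepsilon d$ on either one still allows the variance to be very small in some directions. Our Theorem 5 is a subadditivity statement of the same kind for a matrix-valued quantity.

For a single isotropic log-concave law, [18, Theorem 5.1] provides a minorant with Fisher information at most $CI$. We use its geometric-series construction in Lemma 3. To our knowledge, no bound of the form (2) was known.

Our treatment of log-concave inputs uses Eldan's stochastic localisation [7] and the following estimate.

**Theorem 1** (Letwin [12, Theorem 1.2 and proof of Theorem 1.1]). *If $Z$ is isotropic and log-concave, then $\|\mathbb E[\langle Z,v\rangle ZZ^\top]\|_{\rm HS}^2\le8|v|^2$ for all $v\in\mathbb R^d$.*

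## 3 Non-degenerate weak barycenters and latent variable interpretation

### 3.1 Definition and basic properties

The qualitative question has an elementary answer in terms of the zonoid
$$Z(\nu)=\Big\{x:\ \langle x,v\rangle\le\int|\langle y,v\rangle|\,d\hat\nu(y)\ \text{ for all }v\Big\}.$$

**Proposition 1.** *If $x\in Z(\nu)$, then $\frac12(\delta_{x/2}+\delta_{-x/2})\le_c\hat\nu$. A population $\mathbb Q$ has a non-Dirac weak barycenter if and only if some $x\ne0$ belongs to $Z(\nu)$ for $\mathbb Q$-a.e. $\nu$.*

For isotropic inputs, these two-point laws and their mixtures have total variance at most $1/4$, against $d$ for each input. To go further, we measure the regularity of an input through martingales.

**Definition 1.** A *Gaussian chain* of length $N$ is a random sequence $(P_1,\zeta_1,\dots,P_N,\zeta_N)$ such that:

- each $P_s$ is a positive definite matrix, with $P_s$ and $P_s^{-1}$ integrable;
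- given all the entries before it, $\zeta_s$ has law $\mathcal N(0,(NP_s)^{-1})$.

Its *sum* is $\zeta_1+\dots+\zeta_N$. For $J\succ0$, let $\mathcal M(J)$ be the $W_1$-closure of the laws of sums of chains satisfying $\mathbb EP_s\preceq J$ for all $s$. We call $J$ a *precision bound* for $\nu$ if $\eta\le_c\hat\nu$ for some $\eta\in\mathcal M(J)$.

A precision bound remains valid when $J$ is increased, or when $\hat\nu$ is increased in convex order. An invertible linear map $L$ turns it into $L^{-\top}JL^{-1}$. The next result shows that precision bounds exist under familiar assumptions.

**Proposition 2.** *Let $\nu\in\mathcal P_2(\mathbb R^d)$ and $Y\sim\hat\nu$. Each of the following is a precision bound for $\nu$.*

*(a) $\mathcal I(\nu)$, if $\nu$ has finite Fisher information.*

*(b) $9\Sigma_\nu^{-1}$, if $\nu$ has a log-concave density.*

*(c) $24T\Sigma_\nu^{-1}$, if $\Sigma_\nu\succ0$ and $\operatorname{Var}g(Y)\le T\,\mathbb E\langle\Sigma_\nu\nabla g(Y),\nabla g(Y)\rangle$ for all Lipschitz $g\in C^1$.*

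*(d) $4\pi^2\operatorname{diag}\big((\mathbb E|Y_j|)^{-2}\big)$, if the coordinates of $Y$ are independent and non-constant.*

*(e) $32\alpha^{-3}I$, if $\int S_\gamma^{\hat\nu}(x)\,x^\top d\gamma(x)\succeq\alpha I$ with $\alpha>0$.*

Conditions (d) and (e) allow discrete inputs.

### 3.2 Weak barycenters as almost Gaussian latent variables

The following is our main result. It lets each input trade its contribution to a sum against its contribution to a maximum, at an exponential rate.

**Theorem 2.** *Let $(\nu_i)$ be a finite or countable family in $\mathcal P_2(\mathbb R^d)$, with precision bounds $J_i$. Choose $A\succ0$ and integers $k_i\ge0$ such that $k_iJ_i\preceq A$ for all $i$, and suppose that*
$$B=2^{15}A+\sum_i4^{-k_i}J_i$$
*is finite. Then there is a law $\mu\in\mathcal M(B)$ such that*
$$\mu\le_c\hat\nu_i\ \text{ for all }i,\qquad \mu\le_c\mathcal N\big(0,(2^{15}A)^{-1}\big),\qquad \Sigma_\mu\succeq B^{-1}.$$

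Taking all $k_i=0$ and $A$ small gives essentially the covariance $(\sum_iJ_i)^{-1}$, which is of order $1/n$. This additive bound parallels Lieb's inequality for the lowest eigenvalue of an intersection of domains [13]. Taking $k_i$ of order $\log n$ gives the optimal order.

**Theorem 3.** *Let $n\ge2$, and let $\nu_1,\dots,\nu_n$ have a common precision bound $J$.*

*(i) Some weak barycenter $\mu$ satisfies*
$$\Sigma_\mu\succeq\frac{c}{\min(\log n,d)}\,J^{-1}.$$

*(ii) Let $0<\varepsilon<1$ and $\Sigma=\big(2^{15}\lceil\log_4(n/\varepsilon)\rceil J\big)^{-1}$. There is a solution $X$ of (1), coupled with some $G\sim\mathcal N(0,\Sigma)$, such that*
$$\operatorname{Cov}(X)\succeq(1-\varepsilon)\Sigma,\qquad\operatorname{Cov}(G-X)\preceq\varepsilon\Sigma.$$

By (ii), every linear image of $X$ is within relative $W_2$-distance $\sqrt\varepsilon$ of the same image of $G$. For log-concave inputs, the attainable spread is determined, up to the logarithm, by the covariance matrices alone.

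**Corollary 1.** *Let $\nu_1,\dots,\nu_n$, $n\geq 2$, have log-concave densities, and set*
$$\mathcal S=\{\Sigma\succeq0:\ \Sigma\preceq\Sigma_{\nu_i}\text{ for all }i\}.$$
*The covariance of every weak barycenter belongs to $\mathcal S$. Conversely, for each $\Sigma\in\mathcal S$, some weak barycenter has covariance at least $c\,\Sigma/\min(\log n,d)$.*

Thus the largest variance of a weak barycenter is, within a factor $O(\log n)$, the value of the semidefinite programme $\max_{\Sigma\in\mathcal S}\operatorname{tr}\Sigma$.

**Remark 1.** If a weak barycenter has precision bound $J$, then so does every input. Theorem 2 gives the converse up to a factor $C\log n$. Up to this factor, the existence of a regular weak barycenter can therefore be tested one input at a time.

**Remark 2.** Suppose that each of the closed convex sets $K_1,\dots,K_n$ carries an isotropic log-concave law. Then $X\in\bigcap_iK_i$ almost surely, and so
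$$\sup_{x\in\bigcap_iK_i}\langle x,Mx\rangle\ge\frac{c\operatorname{tr}M}{\log n}\qquad\text{for every }M\succeq0.$$
For centered ellipsoids this is, up to the constant, the bound of Nemirovski, Roos and Terlaky [15].

### 3.3 Extension to populations

The countable form of Theorem 2 can be combined with Dudley's chaining [6] to treat continuous populations. Let $\mathcal T$ be a set of invertible matrices of operator norm at most $1$. Let $N_l$ be the least number of operator-norm balls of radius $2^{-l}$ that cover it, and set
$$\mathcal E(\mathcal T)=\sum_{l\ge1}2^{-l}\sqrt{l+\lceil\log_2N_l\rceil}.$$

**Theorem 4.** *Let $Y$ be centered, with precision bound $\beta I$. Let $\mathbb Q$ be carried by the laws of $b+T^{-1}Y$, where $b\in\mathbb R^d$ and $T\in\mathcal T$. Then $\mathbb Q$ has a weak barycenter with covariance at least $2^{-21}\beta^{-1}\mathcal E(\mathcal T)^{-2}I$.*

If the deformations depend on $p$ parameters, in the sense that $N_l\le(K2^l)^p$ with $K,p\ge1$, this lower bound is at least $cI/(\beta p\log2K)$. The ambient dimension plays no role.

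## 4 Construction via averaging and filtering

### 4.1 Averaging independent copies

Take $m+1$ independent copies of a chain and combine their steps with weights $\frac12,\frac1{2m},\dots,\frac1{2m}$. By Jensen's inequality, the new sum is smaller in convex order than the original one. If the copies have matrices $P^0,\dots,P^m$ at some step, the combined chain has the matrix
$$\bar P=\Big(\frac14(P^0)^{-1}+\frac1{4m^2}\sum_{j=1}^m(P^j)^{-1}\Big)^{-1}. \tag{4}$$
Sums of independent martingale embeddings were used for the central limit theorem in [8]. Here we need a one-sided exponential estimate with no dimensional factor.

**Lemma 1.** *Let $k\ge1$ be an integer, $m=256k$ and $0\prec kJ\preceq A$. Let $P^0,\dots,P^m$ be i.i.d. positive definite matrices with $\mathbb EP^0\preceq J$. Then there is a random matrix $D\succeq0$, which is a function of $\bar P$, such that*
$$\bar P\preceq2^{15}A+D,\qquad\mathbb ED\preceq4^{-k}J.$$

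### 4.2 Filtering a common chain

Let $A_0\succ0$. Consider $n$ chains $(P^i_s,\zeta^i_s)_{s\le N}$ with
$$P^i_s\preceq A_0+D^i_s, \tag{5}$$
where $D^i_s\succeq0$ is an integrable function of $P^i_s$. The following procedure generates them jointly. We write $\mathcal G_s=\sigma(G_1,\dots,G_s)$, with $\mathcal G_0$ trivial. Every draw uses fresh randomness.

**Algorithm 1: Common latent chain.** For $s=1,\dots,N$:

1. For each $i$, draw $P^i_s$ from its prescribed conditional law given the earlier entries of chain $i$.
2. Set $P_s=A_0+\sum_i\mathbb E[D^i_s\mid\mathcal G_{s-1}]$.
3. Set $R^i_s=(P_s^{-1/2}P^i_sP_s^{-1/2})^{-1/2}$ and $K^i_s=\mathbb E[R^i_s\mid\mathcal G_{s-1}]^{-1}$.
4. Draw independent $G_s,G'_s\sim\gamma$ and set
$$\zeta_s=(NP_s)^{-1/2}G_s,\qquad \zeta^i_s=(NP_s)^{-1/2}R^i_s\Big(K^i_sG_s+\big(I-(K^i_s)^2\big)^{1/2}G'_s\Big).$$

**Theorem 5.** *Algorithm 1 is well defined, and each input chain has its prescribed law. The output $(P_s,\zeta_s)_{s\le N}$ is a Gaussian chain with*
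$$P_s\succeq A_0,\qquad\mathbb EP_s=A_0+\sum_i\mathbb ED^i_s.$$
*Its sum $X$ satisfies $\mathbb E\big[\sum_s\zeta^i_s\mid X\big]=X$ for every $i$.*

The matrix $A_0$ is counted once, however many inputs there are. Together with Lemma 1, this is what replaces $n$ by $\log n$.

## 5 Extremal examples

Let $\rho$ have density proportional to $\cos^2(\pi y/2a)$ on $[-a,a]$, where $a=(\frac13-\frac2{\pi^2})^{-1/2}<3$. It is log-concave, with variance $1$ and Fisher information $\pi^2/a^2<2$. Every orthogonal image of $\rho^{\otimes d}$ is therefore isotropic and log-concave, with precision bound $2I$.

**Proposition 3.**

*(a) Let $n\ge5$ and $p=\min(d,\lfloor\log_5n\rfloor)$. There are $n$ orthogonal images of $\rho^{\otimes d}$ all of whose weak barycenters satisfy $\operatorname{tr}\Sigma_\mu\le72d/p$.*

*(b) Let $p\ge2$ divide $d$. There is a population of orthogonal images of $\rho^{\otimes d}$, with $N_l\le(12\cdot2^l)^p$, all of whose weak barycenters satisfy $\operatorname{tr}\Sigma_\mu\le9d/p$.*

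*(c) Let $d$ be a power of $2$. There are two isotropic laws all of whose weak barycenters satisfy $\operatorname{tr}\Sigma_\mu\le\sqrt d$.*

Part (a), with the trivial bound $\Sigma_\mu\preceq I$ for $n<5$, shows that Theorem 3(i) and Corollary 1 have the optimal order for all $n$ and $d$. Part (b) shows that the dependence on $p$ after Theorem 4 is optimal. Part (c) shows that (2) fails if only the covariances are controlled.

Part (b) with $p=d$ also has a consequence for streaming data. The weak barycenters of that population have total variance at most $9$, while any $n$ of its members have one with total variance at least $cd/\log n$. The two solution sets come within bounded Hausdorff distance in $W_2$ only when $n$ is exponential in $d$.

## 6 Discussion

We have answered the first question of [4]. Proposition 1 decides when a non-Dirac weak barycenter exists. Theorem 3 and Proposition 3 give the optimal order of the covariance that can be guaranteed for regular inputs.

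Three questions remain. We do not know whether, for log-concave inputs, the weak barycenter in (2) can itself be chosen log-concave. Our constants are far from optimal, and the best constant in (2) as $n\to\infty$ is unknown. Finally, Algorithm 1 uses exact conditional expectations, and we have not studied the cost of approximating them.

## Appendix A. Proofs of Section 3.1

*Proof of Proposition 1.* Let $Y\sim\hat\nu$. The set $\{\mathbb E[h(Y)Y]:|h|\le1\}$ is convex and compact, with support function $v\mapsto\mathbb E|\langle Y,v\rangle|$. Hence it equals $Z(\nu)$.

Given $x=\mathbb E[h(Y)Y]$, choose a random sign $\xi$ with $\mathbb E[\xi|Y]=(h(Y)-\mathbb Eh(Y))/2$. Then $\mathbb E\xi=0$ and $\mathbb E[\xi Y]=x/2$, so $\mathbb E[Y|\xi]=\xi x/2$. This proves the first claim and, by (3), the sufficiency of the condition.

Conversely, a non-Dirac weak barycenter $\mu$ has $Z(\mu)\ne\{0\}$, and $Z(\mu)\subset Z(\nu)$ for $\mathbb Q$-a.e. $\nu$ by (3). ∎

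The proof of Proposition 2 uses two lemmas.

**Lemma 2.** *Suppose that $\nu_l\to\nu$ in $W_1$, that $J_l$ is a precision bound for $\nu_l$, and that $J_l\to J\succ0$. Then $J$ is a precision bound for $\nu$.*

*Proof.* Choose $\eta_l\in\mathcal M(J_l)$ with $\eta_l\le_c\hat\nu_l$. Testing with $(|x|-r)_+$ shows that the $\eta_l$ have uniformly integrable first moments. So a subsequence converges in $W_1$ to some $\eta\le_c\hat\nu$.

Choose $\lambda_l\to1$ with $J_l\preceq\lambda_l^2J$. The dilation of $\eta_l$ by $\lambda_l$ belongs to $\mathcal M(J)$, and these dilations have the same limit. Hence $\eta\in\mathcal M(J)$. ∎

The construction in the next lemma is that of [18, proof of Theorem 5.1].

**Lemma 3.** *Let $Z$ be square integrable, $a>0$ and $0<\theta<1$. Suppose that*
$$|\mathbb E\nabla g(Z)|^2\le a\operatorname{Var}g(Z)+\theta\,\mathbb E|\nabla g(Z)|^2 \tag{6}$$
*for all Lipschitz $g\in C^1$. Then some $U\le_cZ$ has Fisher information at most $4a(1-\theta)^{-2}I$.*

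*Proof.* Put $r=\sqrt\theta$ and $b=a/(1-r)^2\le4a/(1-\theta)^2$. Let $U=(1-r)\sum_{j\ge0}r^jZ_j$, where the $Z_j$ are independent copies of $Z$. Then $U\le_cZ$. Also $U=(1-r)Z_0+rU'$, where $U'$ is a copy of $U$ independent of $Z_0$.

Let $\Delta\in[0,1]$ be the supremum of $|\mathbb E\nabla g(U)|^2-b\operatorname{Var}g(U)$ over $1$-Lipschitz $g\in C^1$. For such a $g$, the function $g_z(x)=g((1-r)z+rx)$ is $r$-Lipschitz. Apply (6) to $h(z)=\mathbb Eg_z(U')$ and divide by $(1-r)^2$. This gives
$$\begin{aligned}|\mathbb E\nabla g(U)|^2&\le b\operatorname{Var}h(Z_0)+\mathbb E\big|\mathbb E[\nabla g_{Z_0}(U')\mid Z_0]\big|^2\\&\le b\operatorname{Var}h(Z_0)+b\,\mathbb E\operatorname{Var}(g(U)\mid Z_0)+r^2\Delta\\&=b\operatorname{Var}g(U)+r^2\Delta.\end{aligned}$$
Thus $\Delta\le r^2\Delta$, so $\Delta=0$. In particular $(\mathbb E\,\partial_vg(U))^2\le b|v|^2\,\mathbb Eg(U)^2$ for all $g\in C_c^\infty$ and all $v$. This is the dual form of the bound $bI$ on the Fisher information. ∎

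*Proof of Proposition 2.* **(a) and (b).** By Lemma 2, we may assume that $\nu$ is centered and compactly supported. In case (b), this is done by conditioning on large balls. In case (a), we truncate and mollify the square root of the density, with convergence in $H^1\cap L^2(|y|^2dy)$. We may then also assume that the density is $f^2$ with $f\in C_c^\infty$.

*Step 1: localisation.* For $z\in\mathbb R^d$ and a symmetric matrix $Q$, consider the probability measure $w\nu$ with $w(y)\propto\exp(\langle z,y\rangle-\frac12\langle Qy,y\rangle)$. Its mean $a$ and its covariance $\Lambda\succ0$ are smooth functions of $(z,Q)$. Following [7], solve
$$dz_t=\Lambda_t^{-1}a_t\,dt+\Lambda_t^{-1/2}dW_t,\qquad dQ_t=\Lambda_t^{-1}dt,\qquad(z_0,Q_0)=(0,0),$$
up to its explosion time, and set $\nu_t=w_t\nu$. Itô's formula gives
$$dw_t(y)=w_t(y)\langle y-a_t,\Lambda_t^{-1/2}dW_t\rangle,\qquad da_t=\Lambda_t^{1/2}dW_t. \tag{7}$$

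We claim that there is a matrix process $F_t\succeq\Lambda_t^{-1}$ whose drift is at most $\kappa F_t$, where $\kappa F_0$ is the asserted precision bound.

In case (a), take $F_t=\mathcal I(\nu_t)$ and $\kappa=1$. The Cramér–Rao inequality gives $F_t\succeq\Lambda_t^{-1}$. Subtracting $\int\nabla^2(f^2w_t)\,dy=0$ from the definition of $F_t$ yields
$$F_t=\int\big(2\nabla f\,\nabla f^\top-2f\nabla^2f\big)w_t\,dy+Q_t.$$
By (7), the drift of $F_t$ is $\Lambda_t^{-1}\preceq F_t$.

In case (b), take $F_t=\Lambda_t^{-1}$ and $\kappa=9$. Since $Q_t\succeq0$, the law $\nu_t$ is log-concave. Let $H_l=\int x_l\,xx^\top d\tilde\nu_t(x)$, where $\tilde\nu_t$ is the isotropic image of $\nu_t$ under $y\mapsto\Lambda_t^{-1/2}(y-a_t)$. By (7),
$$d\Lambda_t=\Lambda_t^{1/2}\Big(\sum_lH_l\,dW^l_t\Big)\Lambda_t^{1/2}-\Lambda_t\,dt.$$
So the drift of $\Lambda_t^{-1}$ is $\Lambda_t^{-1/2}(I+\sum_lH_l^2)\Lambda_t^{-1/2}$. Theorem 1 says that $\sum_lH_l^2\preceq8I$, which proves the claim.

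*Step 2: no explosion.* Let $\tau_r$ be the exit time of $(z_t,Q_t)$ from the ball of radius $r$. By the claim, $e^{-\kappa t}\langle v,F_tv\rangle$ stopped at $\tau_r$ is a nonnegative supermartingale for each $v$. Hence
$$\mathbb E[\mathbf 1_{t<\tau_r}\Lambda_t^{-1}]\preceq e^{\kappa t}F_0.$$
So $\mathbb E\operatorname{tr}Q_{t\wedge\tau_r}$ is bounded uniformly in $r$. The process $a_t$ is bounded, and the martingale part of $z_t$ has quadratic variation $Q_t$. Therefore $\mathbb E|z_{t\wedge\tau_r}|$ is also bounded uniformly in $r$. By Markov's inequality, $\mathbb P(\tau_r\le t)\to0$ as $r\to\infty$. There is thus no explosion, and $\mathbb E\Lambda_t^{-1}\preceq e^{\kappa t}F_0$.

For convex $\varphi$, the process $\int\varphi\,d\nu_t$ is a bounded martingale which dominates $\varphi(a_t)$. Hence the limit $a_\infty$ of the bounded martingale $a_t$ satisfies $a_\infty\le_c\nu$. After the time change $u=1-e^{-\kappa t}$, we have for some Brownian motion $\widetilde W$
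$$a_\infty=\int_0^1\Gamma_u^{1/2}d\widetilde W_u,\qquad\Gamma_u=\kappa^{-1}e^{\kappa t}\Lambda_t,\qquad\mathbb E\Gamma_u^{-1}\preceq\kappa F_0.$$
Moreover $\mathbb E\int_0^1\operatorname{tr}\Gamma_u\,du=\mathbb E|a_\infty|^2<\infty$.

*Step 3: discretisation.* Set $P_1=\kappa F_0$ and
$$P_s=N\int_{(s-2)/N}^{(s-1)/N}\Gamma_u^{-1}du\quad(s\ge2),\qquad\zeta_s=P_s^{-1/2}\big(\widetilde W_{s/N}-\widetilde W_{(s-1)/N}\big)\quad(s\geq 1).$$
By convexity of the matrix inverse, $P_s^{-1}$ is at most the corresponding average of $\Gamma$ for $s\geq 2$. So this is a chain, and $\mathbb EP_s\preceq\kappa F_0$.

View $P$ as a step function on $[0,1]$. Delayed averages of an integrable process converge to it in $L^1(du\otimes\mathbb P)$. Hence, as $N\to\infty$, $P\to\Gamma^{-1}$ in measure and $\operatorname{tr}P^{-1}$ is uniformly integrable. It follows that $P^{-1/2}\to\Gamma^{1/2}$ in $L^2$. By Itô's isometry, the sums of these chains converge to $a_\infty$ in $L^2$. The law of $a_\infty$ therefore belongs to $\mathcal M(\kappa F_0)$.

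**(c)** By a linear change of variables, assume $\Sigma_\nu=I$. Linear test functions give $T\ge1$. With $v=\mathbb E\nabla g(Y)$, apply the Poincaré inequality to $g-\langle v,\cdot\rangle$ to get
$$|v|^2=\operatorname{Var}\langle v,Y\rangle\le2\operatorname{Var}g(Y)+2T\big(\mathbb E|\nabla g(Y)|^2-|v|^2\big).$$
This is (6) with $a=2/(1+2T)$ and $\theta=2T/(1+2T)$. Lemma 3 and (a) give the precision bound $8(1+2T)I\preceq24TI$.

**(d)** Put $b_j=\mathbb E|Y_j|$. By Proposition 1, $Y_j$ dominates the uniform law on $\{\pm b_j/2\}$. That law dominates every centered law on $[-b_j/2,b_j/2]$. Choose the one with density proportional to $\cos^2(\pi y/b_j)$, whose Fisher information is $4\pi^2/b_j^2$. The convex order is preserved under products, so (a) applies.

**(e)** Let $G\sim\gamma$, $Z=S_\gamma^{\hat\nu}(G)$ and $H=\nabla S_\gamma^{\hat\nu}(G)$. Then $Z\le_c\hat\nu$ and $0\preceq H\preceq I$. Gaussian integration by parts gives $\mathbb EH\succeq\alpha I$ and
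$$\mathbb E\nabla g(Z)=\mathbb E[G\,g(Z)]+\mathbb E[(I-H)\nabla g(Z)].$$
The first term has squared norm at most $\operatorname{Var}g(Z)$. The second has squared norm at most $(1-\alpha)\mathbb E|\nabla g(Z)|^2$, because $\mathbb E(I-H)^2\preceq(1-\alpha)I$. The inequality $(x+y)^2\le x^2/\lambda+y^2/(1-\lambda)$ with $\lambda=\alpha/2$ gives (6) with $a=2/\alpha$ and $\theta=1-\alpha/2$. We conclude by Lemma 3 and (a). ∎

## Appendix B. Proofs of Sections 3.2 and 3.3

We use Lemma 1 and Theorem 5, which are proved independently in Appendix C.

*Proof of Theorem 2.* For each $i$, choose $\eta_i\in\mathcal M(J_i)$ with $\eta_i\le_c\hat\nu_i$. Choose also laws $\eta_{i,l}\to\eta_i$ in $W_1$, each the law of the sum of a chain with mean matrices at most $J_i$.

Fix $l$ and consider the inputs with $i\le l$. A chain of length $N$ can be refined to length $rN$ by repeating each $P_s$ $r$ times and generating $\zeta_s$ as a sum of $r$ conditionally i.i.d. Gaussian steps. We may thus assume that these finitely many chains have the same length $N$.

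Put $A_0=2^{15}A$. If $k_i=0$, keep chain $i$ and set $D^i_s=P^i_s$. If $k_i\ge1$, replace it by the weighted average of $256k_i+1$ independent copies described in Sec. 4.1. Given the past of all copies and their current matrices, the averaged step is centered Gaussian with covariance $(N\bar P)^{-1}$. So the average is again a chain, and Lemma 1 applies at each step.

In both cases we obtain a chain whose sum is dominated by $\eta_{i,l}$, and which satisfies (5) with $\mathbb ED^i_s\preceq4^{-k_i}J_i$.

Theorem 5 now provides a chain with $P_s\succeq A_0$ and $\mathbb EP_s\preceq B$. The law $\mu_l$ of its sum satisfies $\mu_l\le_c\eta_{i,l}$ for $i\le l$. By orthogonality of the steps and convexity of the inverse,
$$\Sigma_{\mu_l}=\frac1N\sum_s\mathbb EP_s^{-1}\succeq B^{-1}.$$

Next add to each $\zeta_s$ the vector $N^{-1/2}(A_0^{-1}-P_s^{-1})^{1/2}G''_s$, where the $G''_s\sim\gamma$ are independent of each other and of the chain. The resulting steps are i.i.d. with law $\mathcal N(0,(NA_0)^{-1})$. The added terms are centered given the chain, so $\mu_l\le_c\mathcal N(0,A_0^{-1})$.

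The fourth moments of the $\mu_l$ are therefore bounded, and a subsequence converges in $W_2$ to some $\mu\in\mathcal M(B)$. The covariance bound and the convex-order relations pass to the limit. In particular, $\mu\le_c\eta_i\le_c\hat\nu_i$ for every $i$. ∎

*Proof of Theorem 3.* (ii) Apply Theorem 2 with $k_i=k=\lceil\log_4(n/\varepsilon)\rceil$ and $A=kJ$. Then $B\preceq(2^{15}k+\varepsilon)J\preceq(1+\varepsilon)\Sigma^{-1}$, so $X\sim\mu$ has covariance at least $(1-\varepsilon)\Sigma$.

Strassen's theorem and gluing along $X$ give (1), together with $G\sim\mathcal N(0,\Sigma)$ satisfying $\mathbb E[G|X]=X$. Hence $\operatorname{Cov}(G-X)=\Sigma-\operatorname{Cov}(X)\preceq\varepsilon\Sigma$.

(i) Part (ii) with $\varepsilon=1/2$ gives the bound $cJ^{-1}/\log n$. It remains to prove the bound $cJ^{-1}/d$, and we may assume $J=I$.

Apply Theorem 2 to the single input $\nu_i$, with $k_i=0$ and $A=2^{-15}I$. This gives $X\le_c\hat\nu_i$ with $X\le_c\gamma$ and $\operatorname{Cov}(X)\succeq I/2$. For a unit vector $v$, Hölder's inequality yields
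$$\mathbb E|\langle X,v\rangle|\ge\frac{(\mathbb E\langle X,v\rangle^2)^{3/2}}{(\mathbb E\langle X,v\rangle^4)^{1/2}}\ge\frac1{\sqrt{24}}>\frac15.$$
So every $Z(\nu_i)$ contains the ball of radius $1/5$. By Proposition 1 and mixing, the uniform law on the sphere of radius $1/10$ is a common minorant. Its covariance is $I/(100d)$. ∎

*Proof of Corollary 1.* The first claim follows from (3) by testing with $\langle\cdot,v\rangle^2$. For the second, choose $\delta>0$ with $\delta I\preceq\Sigma_{\nu_i}$ for all $i$. Then $\Sigma'=(\Sigma+\delta I)/2$ is a positive definite element of $\mathcal S$, and $\Sigma'\succeq\Sigma/2$. By Proposition 2(b), $9(\Sigma')^{-1}$ is a common precision bound. Now apply Theorem 3(i). ∎

*Proof of Theorem 4.* Write $\mathcal E=\mathcal E(\mathcal T)$, $k_l=l+\lceil\log_2N_l\rceil$ and $\lambda_l=2^{-l}\sqrt{k_l}/\mathcal E$, so that $\sum_l\lambda_l=1$. Let $\mathcal T_l$ be the set of centers of a minimal cover at radius $2^{-l}$, and let $\mathcal T_0=\{0\}$. Define
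$$\mathcal L_l=\big\{T'-T''\pm4\cdot2^{-l}I:\ T'\in\mathcal T_l,\ T''\in\mathcal T_{l-1},\ \|T'-T''\|\le3\cdot2^{-l}\big\}.$$
This set has at most $2N_l^2$ elements. Each of them is invertible and has norm at most $7\cdot2^{-l}$.

Consider the countable family of laws of $\lambda_lL^{-1}Y$, for $l\ge1$ and $L\in\mathcal L_l$. Put $A=49\beta\mathcal E^2I$. The law indexed by $(l,L)$ has the precision bound $\beta\lambda_l^{-2}L^\top L\preceq A/k_l$. Also $\sum_l|\mathcal L_l|4^{-k_l}\le2\sum_l4^{-l}<1$. Theorem 2 therefore gives a centered $X$ such that
$$\operatorname{Cov}(X)\succeq\big((2^{15}+1)A\big)^{-1}\succeq2^{-21}\beta^{-1}\mathcal E^{-2}I,$$
and $\lambda_l^{-1}LX\le_cY$ for all $l\geq 1$ and $L\in\mathcal L_l$.

Given $T\in\mathcal T$, choose $T_l\in\mathcal T_l$ within $2^{-l}$ of it. Each difference $T_l-T_{l-1}$ is the midpoint of two elements of $\mathcal L_l$. Thus
$$T_rX=\sum_{l=1}^r\lambda_l\cdot\lambda_l^{-1}(T_l-T_{l-1})X$$
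is a convex combination of $0$ and of random vectors dominated by $Y$. It follows that $T_rX\le_cY$. Letting $r\to\infty$ gives $TX\le_cY$, that is, $X\le_cT^{-1}Y$. We conclude by (3). ∎

## Appendix C. Proofs of Section 4

*Proof of Lemma 1.* The statement is invariant under a common congruence of all the matrices. We may therefore assume $A=k\theta I$ with $\theta=1/16$. Then $J\preceq\theta I$ and $k/m=\theta^2$. For $1\le j\le m$, set
$$R_j=P^j(I+P^j)^{-1},\qquad\bar R=\frac1m\sum_{j=1}^mR_j.$$
We have $0\prec R_j\prec I$, $\ \mathbb ER_j^2\preceq\mathbb ER_j\preceq J$ and $(P^j)^{-1}\succeq I-R_j$.

*Step 1: a moment bound.* Expand $\bar R^k$ as the average of $R_{j_1}\cdots R_{j_k}$ over a uniformly random word $(j_1,\dots,j_k)\in\{1,\dots,m\}^k$. Call a position *old* if its letter is $1$ or has appeared earlier. Let $r$ be the number of old positions.

The word contains $k-r$ distinct letters other than $1$, and at most $r$ of them are repeated. So at least $k-2r$ letters other than $1$ occur exactly once. Integrate first over the matrices with these indices. By independence, each is replaced by its mean, which has norm at most $\theta$. All other factors have norm at most $1$. Hence, for each fixed word,
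$$\big\|\mathbb E[R_{j_1}\cdots R_{j_k}\mid R_1]\big\|\le\theta^{k-2r}.$$

Given the earlier letters, a position is old with probability at most $k/m=\theta^2$. The average of $\theta^{-2r}$ over all words is thus at most $2^k$. Consequently,
$$\mathbb E[\bar R^k\mid R_1]\preceq(2\theta)^kI=8^{-k}I.$$

Convexity of the quadratic form of $\bar R^k$ gives $\bar R^{k+2}\preceq\frac1m\sum_jR_j\bar R^kR_j$. Taking expectations and using symmetry in $j$, we obtain
$$\mathbb E\bar R^{k+2}\preceq\mathbb E\big[R_1\,\mathbb E[\bar R^k\mid R_1]\,R_1\big]\preceq8^{-k}J.$$
Let $\Pi$ be the spectral projection of $\bar R$ onto the eigenvalues greater than $1/2$. Since $\Pi\preceq(2\bar R)^{k+2}$,
$$\mathbb E\Pi\preceq4^{1-k}J. \tag{8}$$

*Step 2: the exceptional directions.* For $M_1,M_2\succ0$ we have the parallel-sum inequality [2]
$$\langle x+y,(M_1+M_2)^{-1}(x+y)\rangle\le\langle x,M_1^{-1}x\rangle+\langle y,M_2^{-1}y\rangle.$$
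It follows from $\langle x,M^{-1}x\rangle=\sup_v\{2\langle x,v\rangle-\langle v,Mv\rangle\}$.

Take $M_1=(I-\bar R)/m$ and $M_2=(P^0)^{-1}$. By (4), $\bar P\preceq4(M_1+M_2)^{-1}$. Split each vector into its components under $I-\Pi$ and $\Pi$. On the range of $I-\Pi$ we have $M_1^{-1}\preceq2mI$, so
$$\bar P\preceq8mI+4\Pi P^0\Pi.$$
Here $8mI=2^{15}A$. Since $P^0$ is independent of $\Pi$, (8) gives
$$\mathbb E[4\Pi P^0\Pi]\preceq4\theta\,\mathbb E\Pi\preceq4^{-k}J.$$
It remains to take $D=\mathbb E[4\Pi P^0\Pi\mid\bar P]$. ∎

*Proof of Theorem 5.* Suppose inductively that the first $s-1$ steps are well defined and give each input chain its prescribed law. Then $P^i_s$ has its prescribed law. So $P_s$ is integrable and $\mathcal G_{s-1}$-measurable, has the stated mean, and satisfies $P_s\succeq A_0$.

Fix $i$ and write $R=R^i_s$, $K=K^i_s$. The identity
$$R^2=P_s^{1/2}(P^i_s)^{-1}P_s^{1/2}$$
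shows that $R$ is conditionally integrable given $\mathcal G_{s-1}$. By (5) and the positivity of the other matrices $D^j_s$,
$$\mathbb E[R^{-2}\mid\mathcal G_{s-1}]=P_s^{-1/2}\,\mathbb E[P^i_s\mid\mathcal G_{s-1}]\,P_s^{-1/2}\preceq I.$$
The scalar inequality $2x+x^{-2}\ge3$, for $x>0$, gives $2R+R^{-2}\succeq3I$. Hence $\mathbb E[R\mid\mathcal G_{s-1}]\succeq I$. So $0\prec K\preceq I$, and the last line of the algorithm is well defined.

Given everything drawn before $G_s$ and $G'_s$, the vector $KG_s+(I-K^2)^{1/2}G'_s$ has law $\gamma$. Therefore $\zeta^i_s$ is conditionally centered Gaussian, with covariance
$$N^{-1}P_s^{-1/2}R^2P_s^{-1/2}=(NP^i_s)^{-1}.$$
This completes the induction. The output is a chain because $G_s$ is independent of $\mathcal G_{s-1}$.

Finally, $G_s,\dots,G_N$ and $G'_s$ are independent of each other and of $\sigma(R)\vee\mathcal G_{s-1}$. The matrices $P_s$ and $K$ are $\mathcal G_{s-1}$-measurable. Thus
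$$\mathbb E[\zeta^i_s\mid\mathcal G_N]=(NP_s)^{-1/2}\,\mathbb E[R\mid\mathcal G_{s-1}]\,KG_s=\zeta_s.$$
Summing over $s$ and conditioning on $X$, which is $\mathcal G_N$-measurable, proves the last claim. ∎

## Appendix D. Proofs of Section 5

If $\mu\le_c\nu$ and $\nu$ is carried by a closed convex set, then so is $\mu$. This follows by testing with the distance to that set. Below, all inputs are centered and $X$ has the law of a weak barycenter.

*Proof of Proposition 3.* (a) Split the coordinates into $\lceil d/p\rceil$ blocks of size at most $p$. The unit sphere of each block $b$ has a $\frac12$-net with at most $5^p\le n$ points. List it as $v_{b,1},\dots,v_{b,n}$, with repetitions if needed.

Let $O_i$ be a block-diagonal orthogonal matrix whose block $b$ has first column $v_{b,i}$, and put $\nu_i=O_i\#\rho^{\otimes d}$. Then $|\langle X_b,v_{b,i}\rangle|\le3$ almost surely for all $b$ and $i$. The net property gives $|X_b|\le6$, so $\mathbb E|X|^2\le36\lceil d/p\rceil\le72d/p$.

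(b) For a unit vector $v\in\mathbb R^p$, let $T_v$ act as $I-2vv^\top$ on each of $d/p$ blocks of size $p$. Then $T_v^{-1}=T_v$ and $\|T_v-T_{v'}\|\le4|v-v'|$. The sphere has $\delta$-nets of size at most $(3/\delta)^p$ for $\delta\le1$, so $N_l\le(12\cdot2^l)^p$.

Let $\mathbb Q$ be the law of $T_v\#\rho^{\otimes d}$ for uniform $v$. By (3), almost surely $|\langle X_b,(I-2vv^\top)e_1\rangle|\le3$ for all $b$ and all $v$ in some countable dense set. The corresponding vectors $(I-2vv^\top)e_1$ are dense in the unit sphere. Hence $|X_b|\le3$ and $\mathbb E|X|^2\le9d/p$.

(c) Let $H$ be an orthogonal Hadamard matrix, with entries $\pm d^{-1/2}$. Let $\nu_1$ be uniform on $\{\pm\sqrt d\,e_j:\ j\le d\}$, and let $\nu_2=H\#\nu_1$. Both laws are isotropic. Almost surely $\|X\|_1\le\sqrt d$ and $\|H^\top X\|_1\le\sqrt d$, so
$$|X|^2=\langle X,H(H^\top X)\rangle\le d^{-1/2}\|X\|_1\|H^\top X\|_1\le\sqrt d.\qquad∎$$
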